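\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Pcal}{\mathcal P}

\title[The Price of Censoring]{The Price of Censoring for Robust Confidence Intervals in High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study confidence intervals for one coefficient of an $s$-sparse left-censored regression when a fraction $\epsilon$ of the observations, covariates included, comes from an arbitrary distribution. The errors are independent of a sub-Gaussian design, their law is unknown, and a Powell-type rank condition holds. Let $m$ be the order of the number of uncensored responses and let $\eta$ be the ratio of outliers to uncensored responses. We prove that the minimax length is of order
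\[
m^{-1/2}+\eta+s\log p/m,
\]
provided that $2\le s\le p^{1/2-\kappa}$ and that this rate is at most $1/\log n$. Convex programs of size $\mathrm{poly}(n)p^{O(\ell)}$ attain it up to the additional term $\eta s\sqrt{\log p/(m\ell)}$. We match this term, up to a constant, by a lower bound for polynomial tests of degree $\ell\log p$. Both lower bounds hold in a randomized trial in which the design law and the error law are known, the latter having an exponential right tail. They hold for every fixed positive censoring proportion. In the same trial without censoring, the terms involving $s$ disappear whenever the rates are polynomially small. Censoring alone can therefore create a sparsity barrier for inference and, in the low-degree model, a computational gap.
\end{abstract}

\maketitle

\section{Introduction}

Assays with a detection limit, and economic outcomes that cannot be negative, produce left-censored responses. When such responses are regressed on thousands of covariates, an interval for a single coefficient faces three difficulties at once. Part of the sample is censored, the nuisance parameter is high-dimensional, and some records are wrong.

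Bradic and Guo \cite{BG} put forward this problem. They constructed de-biased intervals for the semiparametric censored model, together with one-step versions of Mallows, Schweppe and Hill--Ryan type that are meant to resist outliers in the design and in the errors. For very sparse models they found that censoring does not change the order of the remainder. Their theorems concern data drawn exactly from the model, and they give no lower bounds. This leaves two questions. How short can an interval be if it must remain valid in the presence of outliers? And is censoring more than a loss of sample size?

This paper answers both. Let the sample size be of order $n$, the probability of an uncensored response of order $\gamma$, and the contamination level $\epsilon$. Put $m=n\gamma$ and $\eta=\epsilon/\gamma$. For an integer $1\le\ell\le s$ define
\begin{equation}\label{eq:rates}
R_*=\frac1{\sqrt m}+\eta+\frac{s\log p}{m},
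\qquad
R_\ell=R_*+\eta\,s\sqrt{\frac{\log p}{m\ell}} .
\end{equation}
We assume a sub-Gaussian design, independent errors and a rank condition on the uncensored region; see Conditions (X) and (C). The errors need no density and no moments, no inverse Gram matrix has to be sparse, and $\gamma$ may tend to zero. The results are as follows.

\begin{enumerate}
\item When $R_\ell$ is below a small constant, convex programs of size $\mathrm{poly}(n)p^{O(\ell)}$ give an honest interval of length $O(R_\ell)$ (Theorem \ref{thm:upper}). The choice $\ell=1$ has polynomial size, and $\ell=s$ gives length $O(R_*)$.

\item If $2\le s\le p^{1/2-\kappa}$ and $R_*\le1/\log n$, no honest interval has length of smaller order than $R_*$ (Theorem \ref{thm:minimax}). Under the analogous restrictions, polynomial tests of degree $\ell\log p$ cannot resolve a small constant multiple of the additional term in $R_\ell$ (Theorem \ref{thm:ld}).

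\item Both lower bounds hold for the treatment effect in a randomized trial with known design law and known error law. It suffices that the error has an exponential right tail, as in Condition (E), and that a fixed positive fraction of responses is censored. Without censoring, the same trial admits length $O(n^{-1/2}+\epsilon)$ as soon as $R_1$ is polynomially small (Theorem \ref{thm:contrast}).
\end{enumerate}

For a concrete case, take this trial with one percent censoring, $s=n^{0.8}$, $p=n^2$ and $\epsilon=n^{-0.4}$, and ignore logarithms. Length $n^{-0.4}$ would be attainable if the censored values were revealed. With censoring the optimal length is $n^{-0.2}$. Our polynomial-size procedure attains $n^{-0.1}$, and polynomials of logarithmic degree can do no better.

\subsection{Related Work}

Semiparametric censored regression goes back to Powell \cite{Powell}. High-dimensional estimators were studied by M\"uller and van de Geer \cite{MvdG} for Powell's loss, by Jacobson and Zou \cite{JZ} for the Tobit likelihood, and by Pan and Xie \cite{PX} for the pairwise approach of Honor\'e and Powell \cite{HP}. Classical one-step estimators with leverage weights appear in \cite{SRC,CH}, and high-breakdown estimators for censored data in \cite{SY}.

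De-biasing is due to \cite{ZZ,vdG,JM}. For the clean Gaussian linear model, Cai and Guo \cite{CG} showed that the minimax length is $n^{-1/2}+s\log p/n$, and that the second term vanishes when the design covariance and noise level are known. We show that under censoring it need not vanish. Intervals under Huber contamination have been studied for location \cite{LG}, for linear models with contaminated noise \cite{XGL}, and for Gaussian mean vectors \cite{DGKL}. The concern in those papers is an unknown contamination level. The computational gap found here occurs at a known level.

For estimating the whole vector in uncensored regression, Pensia, Jog and Loh \cite{PJL} filter the covariates and then minimize a Lipschitz loss. Sparse versions, building on \cite{BDLS}, are in \cite{SF,LN}. The quantity $\epsilon s/\sqrt n$ occurs, up to logarithms, in the squared error bound of Sasai and Fujisawa \cite{SF} and in the conditional lower bounds of Brennan and Bresler \cite{BB}; see also \cite{DKS}. These results concern Euclidean error and do not give the rate for one coordinate.

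We borrow several tools: covariate filtering from these papers, design balancing from \cite{JM}, the pairwise comparison of \cite{Gehan,HP}, and higher-order orthogonality from \cite{MSZ}. The trade between running time and a sparse eigenvalue bound is in the spirit of \cite{DKWB}. The lower bounds use the sparse prior for quadratic functionals \cite{CCT}, moment matching by outliers \cite{DKS}, and Hermite expansions as in \cite{KWB,DPLB}. The new ingredients are an estimator whose error scales correctly as $\gamma\to0$, and a way in which censoring turns a coefficient into a quadratic functional.

\subsection{Organization of the Paper}

Section 2 describes the model and the procedure. Section 3 gives its guarantees. Section 4 contains the lower bounds and the comparison with uncensored data. Appendix A proves the theorems and Appendix B the lemmas.

\section{Robust Estimating Equations for Left-Censored Models}

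\subsection{Left-Censored Linear Model with Outliers}

A clean observation $(x,y)$ has a law $P$ under which
\begin{equation}\label{eq:model}
y=\max\{0,y^*\},\qquad y^*=x\beta^*+e,\qquad e\text{ is independent of }x .
\end{equation}
Here $x\in\RR^p$ is a row vector, $p\ge2$, and $\beta^*$ has at most $s$ nonzero entries, $1\le s\le p$. The error is not centered, so it absorbs any intercept. We observe $3n$ independent draws from Huber's model \cite{Huber}
\begin{equation}\label{eq:huber}
(1-\epsilon)P+\epsilon Q,
\end{equation}
where $Q$ is an arbitrary law on $\RR^p\times\RR$. An interval for $\beta_j^*$ is \emph{honest} over a class of laws $P$ if its coverage is at least $1-\alpha$ for every $P$ in the class and every $Q$. We fix $\alpha\in(0,1/4)$.

The procedure takes as inputs $s,\epsilon,\gamma,\ell,\alpha$ and the regularity constant $K\ge2$ of Section 3. Write $\|\cdot\|$ for the Euclidean norm, and set
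\[
N(\delta)=\|\delta\|+\frac{\|\delta\|_1}{\sqrt s},
\qquad
\rho^2=\rho_\ell^2=\frac{s\log p}{m}+\eta\Bigl(1+s\sqrt{\frac{\log p}{m\ell}}\Bigr).
\]
Thus $R_\ell=m^{-1/2}+\rho^2$. The tuning constants $C_1,\dots,C_5$ below depend only on $K$ and $\alpha$.

\subsection{Difficulties for Existing Methods}

Classical leverage weights judge each point separately. In high dimensions a group of outliers can look ordinary one at a time and still be aligned with a sparse direction, so we choose the weights jointly. Powell's loss is not convex. Pairwise losses are convex, but when $\gamma$ is small only a fraction of order $\gamma^2$ of the pairs has two uncensored responses. We obtain curvature of order $\gamma$ by censoring the data again at random levels. Finally, the inverse Gram matrix of the uncensored region need not be sparse, so we avoid estimating it.

\subsection{Leverage Weights and the Initial Estimator}

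Let $\|E\|_{(\ell)}$ be the largest operator norm of an $\ell\times\ell$ submatrix of $E$. For a positive semidefinite matrix $S$ define
\[
\Lambda(S)=\min\bigl\{t+(s/\ell)\|E\|_{(\ell)}:\ t\ge0,\ E=E^\top,\ S\preceq tI+E\bigr\}.
\]
Put $k=C_1\epsilon n$. The \emph{leverage weights} of row vectors $u_1,\dots,u_n$ solve
\begin{equation}\label{eq:q}
\text{minimize }\ \Lambda\Bigl(\sum_iq_iu_i^\top u_i\Bigr)
\quad\text{over } q\in[0,1]^n\text{ with }\sum_i(1-q_i)\le k .
\end{equation}
This is a semidefinite program of size $\mathrm{poly}(n)p^{O(\ell)}$.

Arrange the first $2n$ observations in pairs $(x_i,y_i),(x_i',y_i')$. Draw $h_i,h_i'$ independently and uniformly from $[0,2K+1]$, and define the convex loss
\[
l_i(\beta)=\ind\{y_i>h_i\}\bigl(y_i-\max\{y_i',h_i'\}-(x_i-x_i')\beta\bigr)_+ .
\]
With $q$ the leverage weights of $u_i=\ind\{y_i>0\}(x_i-x_i')$, let
\begin{equation}\label{eq:init}
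\hat\beta\in\arg\min_\beta\Bigl\{\frac1m\sum_{i=1}^nq_il_i(\beta)+\frac{C_2\rho}{\sqrt s}\|\beta\|_1\Bigr\}.
\end{equation}

\subsection{Confidence Intervals}

Relabel the last $n$ observations as $(x_i,y_i)$, and let $q$ now denote the leverage weights of $u_i=x_i$. For $a$ in the grid $(4K)^{-1}\mathbb Z\cap[-K-1,K+1]$ put
\[
A_a=\{x:\ x\hat\beta+a\ge1/(4K)\}.
\]
Call $a$ \emph{admissible} if $A_a$ contains at least $n/(4K)$ of the $x_i$ and some $w\in\RR^n$ satisfies
\begin{equation}\label{eq:w}
\begin{gathered}
|w_i|\le C_3\,q_i\ind\{x_i\in A_a\},\qquad \sum_iw_i=0,\\
\Bigl|\frac1n\sum_iw_ix_iv-v_j\Bigr|\le C_4\,\rho N(v)\quad\text{for all }v\in\RR^p .
\end{gathered}
\end{equation}
The last constraint says that the imbalance vector is the sum of a vector of Euclidean norm at most $C_4\rho$ and a vector of sup norm at most $C_4\rho/\sqrt s$. Hence \eqref{eq:w} is a second-order cone program.

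Let $\hat a$ be the smallest admissible value. Choose a corresponding $w$ without looking at the responses in this block. Put $\psi(t)=t_+^2/(1+t_+^2)$, $r_i=y_i-x_i\hat\beta-\hat a$ and $\hat A=\{i:x_i\in A_{\hat a}\}$. The one-step estimator and the interval are
\begin{equation}\label{eq:os}
\tilde\beta_j=\hat\beta_j+\frac{n^{-1}\sum_iw_i\psi(r_i)}{|\hat A|^{-1}\sum_{i\in\hat A}\psi'(r_i)},
\qquad
I_n=\bigl[\tilde\beta_j-C_5R_\ell,\ \tilde\beta_j+C_5R_\ell\bigr].
\end{equation}
If no value is admissible or the denominator vanishes, set $\tilde\beta_j=0$.

\section{Theoretical Results}

We use two conditions on the clean law.

\medskip
\noindent\textbf{Condition (X).} \emph{For every unit vector $v$, $\EE\exp\{(xv)^2/K^2\}\le2$. The same bound holds conditionally on $y>0$.}

\medskip
\noindent\textbf{Condition (C).} \emph{We have $\PP(y>0)\le K\gamma$, where $\gamma\in(0,1]$. For some $a^*\in[-K,K]$,
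\[
\PP(1/K\le e-a^*\le K)\ge\gamma/K,
\]
and the set $G=\{x:1/K\le x\beta^*+a^*\le K\}$ satisfies
\[
\EE\bigl[(v_0+xv)^2\ind_G(x)\bigr]\ge(v_0^2+\|v\|^2)/K\qquad\text{for all }v_0\in\RR,\ v\in\RR^p .
\]}

The last display is Powell's rank condition with an intercept. The offset $a^*$ need not be known and need not be the median of $e$. Taking $v=0$ gives $\PP(G)\ge1/K$, so $\gamma/K^2\le\PP(y>0)\le K\gamma$. Taking $(v_0,v)=(a^*,\beta^*)$ shows that $\|\beta^*\|$ is bounded, so heavy censoring here comes from the location of the errors. Discrete covariates and discrete errors are allowed. Let $\Pcal(s,\gamma,K)$ be the class of laws \eqref{eq:model} that satisfy both conditions. It increases with $K$.

In this section and the corresponding proofs, $c$ and $C$ are positive constants depending on $K$ and $\alpha$. ``With high probability'' (w.h.p.) means outside an event whose probability is a prescribed small constant, on which $C$ may depend. Only boundedly many such events occur, so their total probability can be made less than $\alpha$. Lemmas \ref{lem:filter}--\ref{lem:balance} assume $P\in\Pcal(s,\gamma,K)$ and $\rho\le c_0$, where the small constant $c_0$ is chosen last.

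We generate \eqref{eq:huber} by drawing a clean sample, marked with a circle, and replacing each observation independently with probability $\epsilon$ by a draw from $Q$. Let $O$ be the set of affected pairs or observations in the block under discussion. By Markov's inequality, $|O|\le k$ w.h.p. The first lemma bounds the effect of the outliers that are kept and of the clean points that are lost.

\begin{lemma}\label{lem:filter}
Let $m'=m$ for the paired block and $m'=n$ for the last block. W.h.p., for all $v\in\RR^p$,
\[
\sum_{i\in O}q_i|u_iv|+\sum_{i\in O}|u_i^\circ v|+\sum_{i=1}^n(1-q_i)|u_i^\circ v|\le Cm'\rho N(v).
\]
\end{lemma}

The next two lemmas concern the initial estimator.

\begin{lemma}\label{lem:curv}
For a clean pair and $\|v\|\le c$, we have $\EE[l(\beta^*+v)-l(\beta^*)]\ge c\gamma\|v\|^2$.
\end{lemma}

\begin{lemma}\label{lem:init}
For a suitable $C_2$, we have $N(\hat\beta-\beta^*)\le C\rho$ w.h.p.
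\end{lemma}

Bounded balancing weights take the place of a sparse inverse Gram matrix. Let $a_0$ be the largest grid point not exceeding $a^*$.

\begin{lemma}\label{lem:balance}
Condition on the paired block and suppose that $N(\hat\beta-\beta^*)\le C\rho$.
\begin{enumerate}
\item[(i)] There is a function $w^*$, vanishing outside $A_{a_0}$, such that $|w^*|\le C$, $\EE w^*(x)=0$ and $\EE[w^*(x)xv]=v_j$ for all $v$. It is obtained by minimizing a smooth convex function determined by $A_{a_0}$ and the law of $x$.
\item[(ii)] For suitable $C_3$ and $C_4$, the point $a_0$ is admissible w.h.p.
\end{enumerate}
\end{lemma}

\subsection{Coverage and Length}

\begin{theorem}\label{thm:upper}
There are constants $c_0,C_1,\dots,C_5$, depending only on $K$ and $\alpha$, with the following property. If $1\le\ell\le s$ and $\rho_\ell\le c_0$, then for each $j$ the interval $I_n$ in \eqref{eq:os} is honest over $\Pcal(s,\gamma,K)$. Its length is $2C_5R_\ell$. It is computed from a bounded number of convex programs of size $\mathrm{poly}(n)p^{O(\ell)}$.
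\end{theorem}

\begin{remark}
Since $s\log p\le m$, we have $R_s\le2R_*$. Up to logarithms,
\[
R_*\asymp\Bigl(\frac1{\sqrt m}+\eta\Bigr)+\frac sm,
\qquad
R_1\asymp\Bigl(\frac1{\sqrt m}+\eta\Bigr)\Bigl(1+\frac s{\sqrt m}\Bigr).
\]
The costs of outliers and of dimension add in the first rate and multiply in the second. The two rates differ only when the sparsity $s$ and the number of outliers $\epsilon n$ both exceed $\sqrt m$. In particular, $\ell=1$ gives length $O(m^{-1/2})$ if $s\log p=O(\sqrt m)$ and $\epsilon n=O(\sqrt m)$.
\end{remark}

\section{Limits Imposed by Censoring}

\subsection{A Randomized Trial with Known Design and Error Law}

Let $d$ be a fair coin taking values in $\{0,1\}$, let $g\sim\mathcal N(0,I_{p-1})$ be independent of it, and put
\begin{equation}\label{eq:trial}
x=(d,\ dg).
\end{equation}
The first coefficient is the average treatment effect on the latent response. The others are interactions of the treatment with the covariates. Fix $\kappa\in(0,1/2)$.

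\medskip
\noindent\textbf{Condition (E).} \emph{The error has a known density $f$ with $f(t)\le\gamma\exp(-t)$ for all $t$, and equality holds for $t\ge-\kappa$.}

\medskip
This forces $\gamma\le\exp(-\kappa)$, and a shifted exponential law satisfies it for every such $\gamma$. A Laplace law with unit scale and median $\log(2\gamma)\le-\kappa$ is another example. Let $P_\beta$ be the law of $(x,y)$ in this trial. Under $P_0$ the censoring proportion is $1-\gamma$, and any fixed positive value is allowed by taking $\kappa$ small. Put
\[
\mathcal T_s=\{P_\beta:\ \|\beta\|_0\le s,\ \|\beta\|\le1\}.
\]

\begin{lemma}\label{lem:trial}
Under Condition (E), $\mathcal T_s\subset\Pcal(s,\gamma,K_0)$ for a universal constant $K_0$. On $\{x\beta\le\kappa\}$,
\begin{equation}\label{eq:lr}
\frac{dP_\beta}{dP_0}=\ind\{y>0\}\exp(x\beta)+\ind\{y=0\}\frac{1-\gamma\exp(x\beta)}{1-\gamma}.
\end{equation}
Everywhere, $dP_\beta/dP_0\le\exp(x\beta)+1/(1-\gamma)$.
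\end{lemma}

Formula \eqref{eq:lr} explains the lower bounds. The error tail is memoryless, so the size of an uncensored response says nothing about $\beta$. Apart from the event $\{x\beta>\kappa\}$, a treated subject is uncensored with probability
\[
\gamma\exp\bigl(\beta_1+\|\beta_{-1}\|^2/2\bigr),
\]
and then has $g\sim\mathcal N(\beta_{-1},I)$. To find $\beta_1$ one must therefore find the squared norm of a sparse Gaussian mean.

\subsection{Minimax Length}

In Theorems \ref{thm:minimax} and \ref{thm:ld} and their proofs, constants depend only on $\kappa$, and $n$ and $p$ exceed such a constant.

\begin{theorem}\label{thm:minimax}
Assume Condition (E), $2\le s\le p^{1/2-\kappa}$ and $R_*\le1/\log n$. Every interval $I$ for $\beta_1$ that is honest over $\mathcal T_s$ satisfies
\[
\EE_{P_0}|I|\ge c\Bigl(\frac1{\sqrt m}+\eta+\frac{s\log p}m\Bigr),
\]
where the expectation is under an uncontaminated sample from $P_0$.
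\end{theorem}

The bound holds at a law with no outliers and no signal. An honest interval therefore cannot become shorter in order there by adapting to the actual contamination or sparsity.

\begin{corollary}\label{cor:minimax}
Let $K\ge2K_0$, $\gamma\in(0,1]$, $2\le s\le p^{1/2-\kappa}$ and $R_*\le1/\log n$. For $n$ and $p$ large, the minimax expected length of honest intervals for $\beta_1^*$ over $\Pcal(s,\gamma,K)$ lies between $cR_*$ and $CR_*$. The constants depend on $K,\alpha,\kappa$.
\end{corollary}

\subsection{Length and Computation}

Call a statistic a \emph{polynomial of degree $D$} if it is a polynomial of total degree at most $D$ in the covariates of all $3n$ observations. Its coefficients may be arbitrary functions of the treatment indicators and the responses.

\begin{theorem}\label{thm:ld}
Assume Condition (E), $2\le s\le p^{1/2-\kappa}$ and $0<\eta\le1/2$. Let $D\ge1$, and suppose that
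\[
\Delta_D=\frac{\eta\,s\log p}{\sqrt{mD}}\le\frac1{\log n}.
\]
There are a law $F_0$ of the form \eqref{eq:huber} with $P=P_0$, and a prior on laws of the form \eqref{eq:huber} with $P=P_\beta\in\mathcal T_s$ and $\beta_1=-c\Delta_D$, such that the following holds. Write $\EE_0$ and $\EE_1$ for expectation under a sample from $F_0$ and under the prior mixture. Every polynomial $T$ of degree $D$ with $\EE_0T^2<\infty$ satisfies
\[
|\EE_1T-\EE_0T|\le C\bigl(p^{-\kappa/2}+n^{-1/2}\bigr)\sqrt{\operatorname{Var}_0T}.
\]
\end{theorem}

\begin{remark}
An honest interval shorter than $c\Delta_D$ would distinguish these hypotheses with both error probabilities at most $\alpha$. At $D=\ell\log p$, the separation $\Delta_D$ is exactly $R_\ell-R_*$. Degree of order $\ell\log p$ is the customary proxy for running time $p^{O(\ell)}$ \cite{KWB,DKWB}. That correspondence is a heuristic. Theorem \ref{thm:ld} is a statement about polynomials, and we do not claim a lower bound for all algorithms.
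\end{remark}

\subsection{When the Barrier Disappears}

The last result shows that censoring causes the terms involving $s$. It also shows that, at a fixed censoring level, a lower bound with known design and error laws needs a tail of exponential type. An \emph{exponential polynomial} is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. We absorb the fixed censoring level into $K$ and take $\gamma=1$, so that $m=n$ and $\eta=\epsilon$.

\begin{theorem}\label{thm:contrast}
Fix $K$, $a^*$, an error law and an integer $J\ge3$. Consider the laws in $\Pcal(s,1,K)$ with this error law, this $a^*$ and a known design law. Assume $\rho_1\le c_0$ and one of the following:
\begin{enumerate}
\item[(i)] there is no censoring, that is, clean observations are $(x,y^*)$;
\item[(ii)] the error law on $(a^*,\infty)$ does not have an exponential polynomial as its density.
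\end{enumerate}
Then a one-step estimator built from $\hat\beta$ with $\ell=1$ and from the function $w^*$ of Lemma \ref{lem:balance} gives an honest interval of length
\[
C\bigl(n^{-1/2}+\epsilon+\rho_1^J\bigr).
\]
Here $C$ depends only on $K,\alpha,a^*,J$ and the error law. In particular, if $\rho_1\le n^{-\kappa}$, length $O(n^{-1/2}+\epsilon)$ is attainable.
\end{theorem}

\begin{remark}
For fixed $\gamma$, the class $\mathcal T_s$ lies in $\Pcal(s,1,K_0/\gamma)$, so case (i) applies to the trial. There, by rotation invariance, finding $w^*$ for $j=1$ is a three-dimensional convex problem. This gives the comparison stated in the introduction. Case (ii) covers known Gaussian errors. When the error law is unknown, an honest interval must also cover the laws in Condition (E), and Corollary \ref{cor:minimax} applies. None of this conflicts with the remainder bounds of \cite{BG}, which concern sparsity far below $\sqrt n$.
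\end{remark}

\appendix

\section{Proofs of Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on the paired block and put $\delta=\beta^*-\hat\beta$. By Lemma \ref{lem:init} we may assume $N(\delta)\le C\rho$. Note that $m^{-1/2}+\eta\le C\rho$ and $\epsilon\le\eta\le\rho^2$.

\textbf{Step 1: the selected offset.} W.h.p., for every grid point $a$ the fraction of the $x_i$ in $A_a$ is within $C\rho$ of $\PP(A_a)$. Together with Lemma \ref{lem:balance}, this shows that $\hat a$ exists and is a grid point $a$ with
\[
a\le a_0\le a^*,\qquad \PP(A_a)\ge1/(8K).
\]
Fix any such $a$. Since $\PP(|x\delta|>1/(4K))\le C\rho^2$, we have $\PP(x\beta^*+a\ge0)\ge1/(16K)$. Independence and Condition (C) then give $\PP(e>a)\le16K^2\gamma$. Define
\[
M(t)=\gamma^{-1}\EE\psi(e-a+t).
\]
The functions $\psi$ and $\psi'$ take values in $[0,1]$ and vanish on $(-\infty,0]$. Moreover $\psi'$ is $2$-Lipschitz and is positive on $(0,\infty)$. With probability at least $\gamma/K$, the variable $e-a$ lies in $[1/K,3K+1]$. Hence
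\[
0\le M(0)\le C,\qquad c\le M'(0)\le C .
\]

\textbf{Step 2: removing the censoring.} For a clean observation with $x\in A_a$,
\begin{equation}\label{eq:uncens}
\psi(y-x\hat\beta-a)=\psi(e-a+x\delta),
\end{equation}
and likewise for $\psi'$. Indeed, the arguments agree if $y>0$, and both are negative if $y=0$.

Put $\pi(x)=1+\gamma^{-1}\PP(y>0\mid x)$. Conditions (X) and (C) give $\EE[\pi(x)|x\delta|^r]\le C\rho^r$ for $r=0,1,2$. So w.h.p.
\begin{equation}\label{eq:pi}
\frac1n\sum_{i\notin O}\pi(x_i)|x_i\delta|^r\le C\rho^r,\qquad r=0,1,2 .
\end{equation}
Taylor remainders of $\psi$ between $e-a$ and $e-a+x\delta$ vanish unless one of these two numbers is positive. Given $x\in A_a$, that event has probability at most $C\gamma\pi(x)$. Therefore, on $A_a$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
|M(x\delta)-M(0)-M'(0)x\delta|&\le C\pi(x)(x\delta)^2,\\
|M'(x\delta)-M'(0)|&\le C\pi(x)|x\delta| .
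\end{aligned}
\end{equation}

\textbf{Step 3: the numerator.} Condition also on $O$, on the outliers and on all covariates of the last block. This fixes $\hat a$ and $w$, while the errors $e_i$, $i\notin O$, remain independent with their original law. Take $a=\hat a$ and write
\begin{align*}
U:=\frac1m\sum_iw_i\psi(r_i)
={}&\frac1m\sum_{i\in O}w_i\psi(r_i)
+\frac1m\sum_{i\notin O}w_i\{\psi(r_i)-\gamma M(x_i\delta)\}\\
&+\frac1n\sum_{i\notin O}w_iM(x_i\delta).
\end{align*}
The first term is at most $C_3k/m\le C\eta$ in absolute value. By \eqref{eq:uncens} the second is conditionally centered. Its variance is at most $C_3^2m^{-2}\gamma\sum_{i\notin O}\pi(x_i)\le C/m$. For the third, \eqref{eq:w} and Lemma \ref{lem:filter} give
\[
\Bigl|\frac1n\sum_{i\notin O}w_i\Bigr|\le C\epsilon,
\qquad
\Bigl|\frac1n\sum_{i\notin O}w_ix_i\delta-\delta_j\Bigr|\le C\rho N(\delta)\le C\rho^2 .
\]
With \eqref{eq:pi} and \eqref{eq:taylor}, we obtain w.h.p.
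\[
|U-M'(0)\delta_j|\le C(m^{-1/2}+\rho^2).
\]

\textbf{Step 4: the denominator.} Let $V=(\gamma|\hat A|)^{-1}\sum_{i\in\hat A}\psi'(r_i)$, and recall that $\gamma|\hat A|\ge m/(4K)$. Split $V$ in the same way. The outliers contribute $O(\eta)$, and the centered part is $O(m^{-1/2})$ w.h.p. The remaining part is
\[
|\hat A|^{-1}\sum_{i\in\hat A\setminus O}M'(x_i\delta)=M'(0)+O(\epsilon+\rho),
\]
by \eqref{eq:pi} and \eqref{eq:taylor}. Thus $|V-M'(0)|\le C\rho$, and $V\ge c$ when $c_0$ is small. Finally,
\[
|\tilde\beta_j-\beta_j^*|=\frac{|U-V\delta_j|}{V}\le C(m^{-1/2}+\rho^2)=CR_\ell . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:minimax} and \ref{thm:ld}]
We may reveal $g$ also when $d=0$, since this only enlarges the class of procedures. Note that $1-\gamma\ge c$.

\textbf{Step 1: the prior.} Let $S$ be a uniform subset of size $s-1$ of the $p-1$ coordinates of $g$. Put $v=\ind_S/\sqrt{s-1}$ and
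\[
\beta(v)=(-\tau^2/2,\ \tau v),\qquad \tau^2\le\kappa^2/(8\log n).
\]
Then $P_{\beta(v)}\in\mathcal T_s$. Let $S',v'$ be an independent copy, $Z=|S\cap S'|$, and $\theta=\langle v,v'\rangle=Z/(s-1)\in[0,1]$. A union bound gives $\PP(Z\ge i)\le(s^2/p)^i\le p^{-2\kappa i}$. Hence $\EE[p^{\kappa Z}\ind\{Z\ge1\}]\le2p^{-\kappa}$. Applying $z^r\le r^r\exp(z)$ with $z=\kappa Z\log p$, we get
\begin{equation}\label{eq:overlap}
\EE p^{\kappa Z}\le1+2p^{-\kappa},
\qquad
\EE\theta^r\le2p^{-\kappa}\Bigl(\frac{2r}{\kappa s\log p}\Bigr)^r\quad(r\ge1).
\end{equation}

\textbf{Step 2: the outliers.} We treat a \emph{clean case}, $\epsilon'=0$, and a \emph{contaminated case}, $\epsilon'=\epsilon$ with $0<\eta\le1/2$. Let $\sigma=(1-\epsilon)\tau/\eta$ in the contaminated case and $\sigma=0$ in the clean case.

Under $Q_0$ let $d=1$, let $y$ be $0$ or standard exponential with probability $1/2$ each, and let $g$ be an independent standard Gaussian vector. Define $Q_v$ in the same way, except that $g$ has mean $-\sigma v$ when $y>0$ and mean $\sigma v$ when $y=0$. Put
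\[
F_0=(1-\epsilon')P_0+\epsilon'Q_0,\qquad F_v=(1-\epsilon')P_{\beta(v)}+\epsilon'Q_v .
\]
Under $F_0$, the vector $g$ is standard Gaussian and independent of $(d,y)$. The cells $\{d=1,y>0\}$ and $\{d=1,y=0\}$ have masses
\[
\mu_+=\tfrac12\{(1-\epsilon')\gamma+\epsilon'\},\qquad
\mu_0=\tfrac12\{(1-\epsilon')(1-\gamma)+\epsilon'\},
\]
and both are at least $c\gamma$. Write $t=gv$, let $H_r$ be the orthonormal Hermite polynomials, and set
\[
\mathcal E_b=\exp(bt-b^2/2)-1=\sum_{r\ge1}b^rH_r(t)/\sqrt{r!}\,.
\]
By Lemma \ref{lem:trial}, $dF_v/dF_0=1+B_v+W_v$. Here $B_v=0$ if $d=0$, and on the two cells $B_v$ equals, respectively,
\begin{equation}\label{eq:B}
\frac{(1-\epsilon')\gamma\,\mathcal E_\tau+\epsilon'\mathcal E_{-\sigma}}{2\mu_+},
\qquad
\frac{-(1-\epsilon')\gamma\,\mathcal E_\tau+\epsilon'\mathcal E_{\sigma}}{2\mu_0}.
\end{equation}
The remainder is a function of $(t,d,y)$ with $|W_v|\le C(2+\mathcal E_\tau)\ind\{\tau t>\kappa\}$. By the Cauchy--Schwarz inequality,
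\[
\EE_0W_v^2\le C\exp\{-\kappa^2/(4\tau^2)\}\le Cn^{-2}.
\]

\textbf{Step 3: the likelihood ratio.} Expand $B_v+W_v$, $B_v$ and $W_v$ in the polynomials $H_r(t)$. The coefficients are functions of $(d,y)$ and do not depend on $v$. Let $\nu_r$, $\lambda_r$ and $\omega_r$ be the respective second moments of these coefficients. Then $\nu_r\le2\lambda_r+2\omega_r$, $\sum_r\omega_r\le Cn^{-2}$ and $\lambda_0=0$.

Let $L$ be the likelihood ratio of the prior mixture of $F_v^{\otimes3n}$ to $F_0^{\otimes3n}$. Let $L^{\le D}$ be its orthogonal projection on the polynomials of degree $D$. Write $[z^r]$ for the coefficient of $z^r$. The function $B_v+W_v$ has mean zero, and $\EE[H_r(gv)H_{r'}(gv')]=\ind\{r=r'\}\theta^r$. Therefore
\begin{align}
\EE_0(L^{\le D})^2
&=\sum_{r\le D}\EE\theta^r\,[z^r]\Bigl(1+\sum_{i\ge0}\nu_iz^i\Bigr)^{3n}\notag\\
&\le\exp(C/n)\sum_{r\le D}\EE\theta^r\,[z^r]\exp\Bigl(6n\sum_{i\ge1}\lambda_iz^i\Bigr).\label{eq:LD}
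\end{align}
For the inequality, bound the power coefficientwise by the product of $\exp(6n\sum\lambda_iz^i)$ and $\exp(6n\sum\omega_iz^i)$. The coefficients of the second factor are nonnegative and sum to at most $\exp(C/n)$, and $\theta\le1$. The bound also holds for $D=\infty$, where $L^{\le D}=L$.

\textbf{Step 4: the clean case.} Here \eqref{eq:B} gives $\lambda_r\le C\gamma\tau^{2r}/r!$. If $\tau^2\le c\,s\log p/m$, then \eqref{eq:overlap} and \eqref{eq:LD} yield
\begin{equation}\label{eq:chi}
\EE_0L^2\le\exp(C/n)\,\EE\exp(Cm\tau^2Z/s)\le\exp(C/n)(1+2p^{-\kappa}).
\end{equation}

\textbf{Step 5: proof of Theorem \ref{thm:minimax}.} Suppose that a mixture of permitted sampling laws with $\beta_1=-\Delta$ is within total variation distance $1/4$ of $P_0^{\otimes3n}$. Under $P_0$, an honest interval then contains both $0$ and $-\Delta$ with probability at least $1-2\alpha-1/4\ge1/4$. So $\EE_{P_0}|I|\ge\Delta/4$. We apply this three times.

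First take the clean case with $\tau^2=c\,s\log p/m$, which is allowed in Step 1 because $R_*\le1/\log n$. By \eqref{eq:chi} we may take $\Delta=\tau^2/2$.

Next take $\beta=(-\Delta,0,\dots,0)$, so that \eqref{eq:lr} holds everywhere. The chi-square divergence of $P_\beta$ from $P_0$ is at most $C\gamma\Delta^2$. So we may take $\Delta=c/\sqrt m$.

Finally take the same form of $\beta$ with $\Delta=(1-\gamma)\eta$. By \eqref{eq:lr},
\[
dP_\beta/dP_0\le1+\gamma\Delta/(1-\gamma)=1+\epsilon\le1/(1-\epsilon).
\]
Hence $P_0=(1-\epsilon)P_\beta+\epsilon Q$ for some law $Q$, and the distance is zero. The largest of the three values of $\Delta$ is at least $cR_*$.

\textbf{Step 6: proof of Theorem \ref{thm:ld}.} Let $\tau^2=2c\Delta_D$ with $c$ small. We have
\[
|\EE_1T-\EE_0T|^2\le\{\EE_0(L^{\le D})^2-1\}\operatorname{Var}_0T,
\]
so it suffices to show that $\EE_0(L^{\le D})^2\le\exp(C/n)(1+2p^{-\kappa})$. If $D>m\eta^2$, then $\Delta_D<s\log p/m$ and this follows from \eqref{eq:chi}. Clean laws have the form \eqref{eq:huber} with $Q=P$.

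If $D\le m\eta^2$, use the contaminated case. The choice of $\sigma$ gives $(1-\epsilon)\gamma\tau=\epsilon\sigma$, so $\lambda_1=0$ by \eqref{eq:B}. Since $\tau\le\sigma$, it also gives $(1-\epsilon)\gamma\tau^r\le\epsilon\sigma^r$. Thus
\[
n\lambda_r\le C\,\frac{n\epsilon^2}{\gamma}\,\frac{\sigma^{2r}}{r!}=Cm\eta^2\,\frac{\sigma^{2r}}{r!},\qquad r\ge2 .
\]
For a power series with nonnegative coefficients, the $r$th coefficient is at most $z^{-r}$ times its value at any $z>0$. For $1\le r\le D$, choose $z$ with $\sigma^2z=\sqrt{r/(m\eta^2)}\le1$. At this point $6n\sum_i\lambda_iz^i\le Cr$, so the $r$th coefficient in \eqref{eq:LD} is at most
\[
\bigl(C\sigma^2\eta\sqrt{m/r}\bigr)^r\le\bigl(C\tau^2\eta^{-1}\sqrt{m/r}\bigr)^r .
\]
By \eqref{eq:overlap}, the $r$th term of the sum in \eqref{eq:LD} is at most
\[
2p^{-\kappa}\Bigl(\frac{C\tau^2\sqrt{mr}}{\eta\,s\log p}\Bigr)^r\le2p^{-\kappa}2^{-r}.
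\]
The term $r=0$ equals one. Summing completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
For the upper bound use Theorem \ref{thm:upper} with $\ell=s$, noting that $\rho_s^2\le2R_*\le c_0^2$ for large $n$. For the lower bound use Theorem \ref{thm:minimax} with shifted exponential errors and with $\gamma/2\le\exp(-\kappa)$ in place of $\gamma$. This changes $R_*$ by a factor of at most two, which affects only the constants in that proof. The trial lies in $\Pcal(s,\gamma/2,K_0)\subset\Pcal(s,\gamma,2K_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contrast}]
Let $\Omega=\RR$ in case (i) and $\Omega=(a^*,\infty)$ in case (ii). We claim that some $\varphi\in C_c^\infty(\Omega)$ satisfies
\[
\EE\varphi'(e)=1,\qquad\EE\varphi^{(r)}(e)=0\quad(2\le r\le J-1).
\]
Otherwise the first of these linear functionals is a linear combination of the others. The error law $\nu$ then solves $\nu'+\sum_{r=2}^{J-1}c_r\nu^{(r)}=0$ on $\Omega$ in the sense of distributions. Every distributional solution of such an equation on an interval is an exponential polynomial, which contradicts (ii). In case (i), the Fourier transform of the equation says that the characteristic function of $\nu$, times a nonzero polynomial, vanishes identically. This is impossible near the origin.

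Compute $\hat\beta$ with $\ell=1$; in case (i), first replace the responses in the paired block by their positive parts. Put $\delta=\beta^*-\hat\beta$, so that $N(\delta)\le C\rho_1$ w.h.p. The function $w^*$ is available because the design law and $a^*$ are known. On the last block, define
\[
\check\beta_j=\hat\beta_j+\frac1n\sum_{i=1}^nw^*(x_i)\,\varphi(y_i-x_i\hat\beta).
\]
A clean summand equals $w^*(x)\varphi(e+x\delta)$. This is immediate in case (i). In case (ii), if $x\in A_{a_0}$ and $y=0$, then both $y-x\hat\beta$ and $e+x\delta$ are below $a^*$, where $\varphi$ vanishes. Taylor's formula and Lemma \ref{lem:balance}(i) give
\[
\EE[w^*(x)\varphi(e+x\delta)]=\EE\varphi(e)\,\EE w^*(x)+\EE[w^*(x)x\delta]+O(\EE|x\delta|^J)=\delta_j+O(\rho_1^J).
\]
The summands are bounded. Contamination thus changes their mean by $O(\epsilon)$, and Chebyshev's inequality bounds the sampling error by $O(n^{-1/2})$.
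\end{proof}

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Sort the entries of $v$ by decreasing absolute value and cut them into blocks of size $\ell$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt\ell\le\sqrt{s/\ell}\,N(v)$. Hence $v^\top Ev\le(s/\ell)\|E\|_{(\ell)}N(v)^2$, and
\begin{equation}\label{eq:cert}
v^\top Sv\le\Lambda(S)N(v)^2 .
\end{equation}

In the paired block, condition on the set of indices with $y_i^\circ>0$. In the last block, take all indices. The size $n'$ of this set is at most $Cm'$ w.h.p. On it the $u_i^\circ$ are i.i.d.\ and sub-Gaussian by Condition (X), and off it they vanish. Thus
\[
S^\circ:=\sum_i(u_i^\circ)^\top u_i^\circ=n'\Sigma+E,
\]
where $\Sigma\preceq CI$ and $E$ is centered. Apply Bernstein's inequality to $v^\top Ev'$, and take a union bound over $1/4$-nets of pairs of $\ell$-sparse unit vectors. There are at most $(9p)^{2\ell}$ such pairs. Since $\ell\log p\le m'$, w.h.p.
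\[
\|E\|_{(\ell)}\le C\bigl(\sqrt{n'\ell\log p}+\ell\log p\bigr)\le C\sqrt{m'\ell\log p}.
\]
Consequently $\Lambda(S^\circ)\le Cm'\{1+s\sqrt{\log p/(m'\ell)}\}$.

The indicator of $O^c$ is feasible in \eqref{eq:q}, and $\Lambda$ is monotone in the semidefinite order. So the optimal value of \eqref{eq:q} is at most $\Lambda(S^\circ)$. By \eqref{eq:cert} and the Cauchy--Schwarz inequality, each of the three sums in the lemma is at most $\sqrt{k\Lambda(S^\circ)}\,N(v)$. As $m'\ge m$, we have $k\Lambda(S^\circ)\le C(m'\rho)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
Write $\mu=x\beta^*$, $\mu'=x'\beta^*$, $t=(x-x')v$ and $r=e-\max\{e',h'-\mu'\}$. Then
\[
l(\beta^*+v)-l(\beta^*)=\ind\{e>h-\mu\}\bigl(-t\,\ind\{r>0\}+B\bigr),
\]
where $B=(r-t)_+-r_++t\ind\{r>0\}\ge0$. The conditional probability
\[
\PP\bigl(e>\max\{h-\mu,\ h'-\mu',\ e'\}\bigm|x,h,x',h'\bigr)
\]
is unchanged when $(x,h)$ and $(x',h')$ are exchanged, while $t$ changes sign. The linear term therefore has mean zero.

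Let $\mathcal I=[a^*+1/K,a^*+K]$. We bound the remaining term from below on the event
\[
x,x'\in G,\quad-1\le t<0,\quad e\in\mathcal I,\quad e'\le e,\quad h<2/K .
\]
On this event $e>h-\mu$. If $h'=\mu'+e+z$ with $0\le z<|t|$, then $h'\in[0,2K+1]$, $r=-z$ and $B=|t|-z$. Integrating over $h$ and $h'$ gives
\[
\EE[l(\beta^*+v)-l(\beta^*)]\ge c\,\PP(e\in\mathcal I,e'\le e)\;\EE\bigl[t^2\ind\{-1\le t<0\}\ind_G(x)\ind_G(x')\bigr].
\]
Condition (C), applied given $x'$, yields $\EE[t^2\ind_G(x)\ind_G(x')]\ge\|v\|^2/K^2$. The part with $|t|>1$ is at most $\EE t^4\le C\|v\|^4$. By symmetry, the last expectation in the display is at least $c\|v\|^2$ for small $\|v\|$.

It remains to show that $\PP(e\in\mathcal I,e'\le e)\ge c\gamma$. Since $\PP(e>a^*)\PP(G)\le\PP(y>0)$, we have $\PP(e>a^*)\le K^2\gamma$. If $K^2\gamma\le1/2$, the probability in question is at least $\PP(e\in\mathcal I)\PP(e'\le a^*)\ge\gamma/(2K)$. Otherwise, by exchangeability, it is at least $\PP(e\in\mathcal I)^2/2\ge\gamma/(4K^4)$.
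\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Let $D_i(v)=l_i(\beta^*+v)-l_i(\beta^*)$, and define $D_i^\circ$ from the clean sample. These are $1$-Lipschitz functions of $u_iv$ and $u_i^\circ v$, respectively, and they vanish at zero. By Lemma \ref{lem:filter}, w.h.p.
\[
\Bigl|\sum_iq_iD_i(v)-\sum_iD_i^\circ(v)\Bigr|\le Cm\rho N(v)\qquad\text{for all }v .
\]
Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality give, for each $r>0$,
\[
\EE\sup_{N(v)\le r}\Bigl|\sum_i\{D_i^\circ(v)-\EE D_i^\circ(v)\}\Bigr|
\le4r\sqrt s\;\EE\Bigl\|\sum_i\xi_iu_i^\circ\Bigr\|_\infty
\le Cr\sqrt{sm\log p}.
\]
For the last step, condition on the indices with $y_i^\circ>0$, whose expected number is at most $Km$, and use Condition (X).

Now apply Lemma \ref{lem:curv}. There are constants $c',C'$ such that, for any fixed small $r$, w.h.p.
\[
\frac1m\sum_iq_iD_i(v)\ge c'\|v\|^2-C'\rho r\qquad\text{whenever }N(v)\le r .
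\]
By sparsity, $\|\beta^*+v\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt s\|v\|=\sqrt s\{N(v)-3\|v\|\}$. Take $C_2=2C'$. On the sphere $N(v)=r$, the objective \eqref{eq:init} exceeds its value at $\beta^*$ by at least
\[
c'\|v\|^2-6C'\rho\|v\|+C'\rho r\ge C'\rho r-9(C'\rho)^2/c' .
\]
This is positive for $r=10C'\rho/c'$, a value that is small enough when $c_0$ is small. By convexity every minimizer lies inside the sphere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
(i) Write $A=A_{a_0}$. If $x\in G$ and $|x(\hat\beta-\beta^*)|\le1/(2K)$, then $x\in A$. Hence $\PP(G\setminus A)\le C\rho^2$. Let $z=v_0+xv$ with $v_0^2+\|v\|^2=1$. Since $\EE z^4\le C$, Condition (C) gives
\[
\EE[z^2\ind_A]\ge1/K-C\rho\ge1/(2K).
\]
In particular $\PP(A)\ge1/(2K)$. H\"older's inequality, $\EE[z^2\ind_A]\le(\EE[|z|\ind_A])^{2/3}(\EE z^4)^{1/3}$, now gives $\EE[|z|\ind_A]\ge c'$. With $b=2/c'$, the smooth convex function
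\[
(v_0,v)\mapsto b\,\EE\Bigl[\ind_A(x)\sqrt{1+(v_0+xv)^2}\Bigr]-v_j
\]
tends to infinity at infinity. At a minimizer put $z=v_0+xv$ and $w^*(x)=b\,\ind_A(x)z/\sqrt{1+z^2}$. The first-order conditions are the required identities.

(ii) Let $\phi$ be $w^*$ or $\ind_A$. W.h.p., for all $v$,
\[
\Bigl|\frac1n\sum_iq_i\phi(x_i)-\EE\phi(x)\Bigr|\le C\rho,
\qquad
\Bigl|\frac1n\sum_iq_i\phi(x_i)x_iv-\EE[\phi(x)xv]\Bigr|\le C\rho N(v).
\]
To see this, pass to the unweighted clean sample. That costs $O(\epsilon)$ in the first bound and, by Lemma \ref{lem:filter}, $O(\rho N(v))$ in the second. The clean averages deviate from their means by $O(n^{-1/2})$ and $O(\|v\|_1\sqrt{\log p/n})$, respectively.

The first bound shows that $\sum_iq_i\ind_A(x_i)\ge n/(4K)$, so $A$ contains enough of the $x_i$. It also shows that $\bar w=\sum_iq_iw^*(x_i)/\sum_iq_i\ind_A(x_i)$ is $O(\rho)$. The weights $w_i=q_i\{w^*(x_i)-\bar w\ind_A(x_i)\}$ then satisfy \eqref{eq:w}.
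\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trial}]
The likelihood ratio is $f(y-x\beta)/f(y)$ for $y>0$, and $\PP(e\le-x\beta\mid x)/(1-\gamma)$ for $y=0$. Condition (E) gives both statements about it.

Let $\|\beta\|\le1$. We have $\PP(y>0\mid x)\le\gamma\exp(x\beta)$, so $\PP(y>0)\le C\gamma$. The control arm alone gives $\PP(y>0)\ge\gamma/2$. The conditional law of $x$ given $y>0$ thus has density at most $2\exp(x\beta)$ with respect to the law of $x$. This density has a bounded second moment, and Condition (X) follows from the Cauchy--Schwarz and Jensen inequalities.

For Condition (C) take $a^*=2$ and $K\ge4$. Then $\PP(1/K\le e-2\le K)\ge c\gamma$. Let $v$ be a unit vector of which $\beta_{-1}$ is a multiple. The set $G$ contains $\{d=0\}$ and $\{d=1,|gv|\le1/2\}$. The slab is symmetric, so for $b_0,b_1\in\RR$ and $b\in\RR^{p-1}$,
\[
\EE[(b_0+b_1d+dgb)^2\ind_G]\ge\tfrac12b_0^2+c\{(b_0+b_1)^2+\|b\|^2\}\ge c'(b_0^2+b_1^2+\|b\|^2).
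\]
All constants in this proof are universal.
\end{proof}

\end{document}
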